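\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A divisibility criterion for sum-product statistics]
{On a divisibility criterion for the couples of sum-product statistics
which characterize the Gumbel domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T_n(p)$ be Lo's sum-product statistic of order $p$, computed from the
$k$ largest of $n$ log-observations with distribution function $G$. When $G$
lies in the Gumbel domain,
\[
T_n(q)^{1/q}\big/T_n(p)^{1/p}\longrightarrow 1
\]
in probability for all orders $p<q$ and all intermediate sequences $k$. For
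$(p,q)=(1,2)$ the converse is also true. We ask which couples have this
converse, and find that the answer is arithmetic. It holds if $p$ divides $q$,
and also if $q\ge 10^4p^2$. It fails if the distance from $q$ to the multiples
of $p$ is at least $10^4q^2/p^3$. Hence, for $q\le p^{3/2}/100$, it holds if
and only if $p$ divides $q$, and the number of good couples with $q\le N$ is
of exact order $N^{3/2}$. No smoothness or moment condition is put on $G$. The
same couples characterize the exponential law by a ratio of two residual life
moments.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Consider independent observations $X_1,X_2,\dots$ with a distribution function
(d.f.) $F$ such that $F(1)=0$. Their logarithms $Y_i=\log X_i$ have the d.f.
$G(y)=F(e^y)$ and the order statistics $Y_{1,n}\le\dots\le Y_{n,n}$. Fix an
integer $l\ge0$, and call $k=k(n)$ \emph{intermediate} if $k\to\infty$ and
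$k/n\to0$. For $l=0$, the statistic
\[
T_n(1)=\frac1k\sum_{j=l+1}^k j\,(Y_{n-j+1,n}-Y_{n-j,n})
\]
is Hill's estimator \cite{hill}. Mason \cite{mason} showed that its
consistency has a converse: it tends in probability to a positive constant
along all intermediate sequences exactly when $1-F$ varies regularly with a
negative index.

Write $D(\varphi)$, $D(\psi)$ and $D(\Lambda)$ for the Fr\'echet, Weibull and
Gumbel domains of attraction, and $\Gamma$ for their union. To recognize
$D(\Lambda)$ one adds a statistic $T_n(2)$ of second order and compares it
with $T_n(1)^2$. This comparison enters the moment estimator of Dekkers,
Einmahl and de Haan \cite{dedh} and Lo's empirical characterization of $\Gamma$
\cite{lo2}. Its analytic basis is a criterion of de Haan \cite{dh}, recalled in
Section 2. Geluk \cite{geluk} gave another criterion in terms of conditional
moments.

Lo \cite{lo} embedded these two statistics in the sum-product family
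\[
T_n(p)=\frac1k\sum_{h=1}^p\ \sum_{\substack{p_1+\dots+p_h=p\\ p_j\ge1}}\
\sum_{k\ge i_1>\dots>i_h>l} i_h\prod_{j=1}^h
\frac{(Y_{n-i_j+1,n}-Y_{n-i_j,n})^{p_j}}{p_j!}.
\]
We take the indices $i_j$ distinct, in agreement with the integral formula in
Section 4 of \cite{lo}. By the multinomial theorem,
\begin{equation}\label{T}
T_n(p)=\frac1{p!\,k}\sum_{i=1}^k
\bigl(\min(Y_{n-i+1,n},Y_{n-l,n})-Y_{n-k,n}\bigr)^p .
\end{equation}
For $l=0$ these statistics were also studied as estimators in \cite{gm,segers}.
Any two orders $p<q$ give a ratio
\[
R_n=T_n(q)^{1/q}\big/T_n(p)^{1/p}\qquad(R_n=0\text{ if }T_n(p)=0).
\]
It tends to $1$ when $G\in D(\Lambda)$, in particular when
$F\in D(\Lambda)\cup D(\varphi)$.

Our aim is to find out which couples $(p,q)$ can replace $(1,2)$, in the sense
that $R_n\to1$ forces $G\in D(\Lambda)$. The limit theory of \cite{lo} assumes
$F\in\Gamma$, and it makes no such distinction between the orders. The converse
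turns out to depend on the residue of $q$ modulo $p$. For every large $p$, the
couple $(p,2p)$ characterizes $D(\Lambda)$, while $(p,2p-1)$ and $(p,2p+1)$ do
not. This dependence disappears when $q$ is a large enough multiple of $p^2$.

Section 2 describes a differential system attached to $(p,q)$ and states the
theorems. Section 3 contains the lemmas on this system, and Section 4 the
proofs of the theorems. General references on extreme values are
\cite{dhf,resnick}.

Some of the ideas have precedents outside extreme value theory. Kozlov
\cite{kozlov} and Astashova \cite{ast} found that Emden--Fowler equations of
high order have oscillating solutions besides the power ones, and this
suggested looking for an instability here. Passing to limits of translates,
and joining pieces of orbits, are standard devices for asymptotically
autonomous systems \cite{bh}. The expression $y-1-\log y$ in Lemma \ref{lemV}
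is the one used in Volterra's Lyapunov function.

\section{STATEMENT AND DESCRIPTION OF THE RESULTS}

Throughout, $1\le p<q$ are integers, and
\[
\nu=q-p,\qquad d(p,q)=\min_{j\in\mathbb Z}|q-jp|.
\]

\begin{definition}
The couple $(p,q)$ is \emph{characterizing} if the following are equivalent
for every d.f. $G$ with $G(0)=0$:
\begin{itemize}
\item $G\in D(\Lambda)$;
\item $R_n\to1$ in probability for every intermediate sequence $k$.
\end{itemize}
\end{definition}

Lemma \ref{lemstat} will show that this does not depend on $l$. Let
$y_0=\sup\{y:G(y)<1\}$, and define the iterated tails
\[
m_0=1-G,\qquad m_j(x)=\int_x^\infty m_{j-1}(y)\,dy=\frac{\E(Y-x)_+^j}{j!}.
\]
We use de Haan's criterion in the following form (\cite[Section 2.5]{dh}; see
also \cite[Proposition 1.9]{resnick}).

\medskip\noindent\textbf{(H)} \emph{$G\in D(\Lambda)$ if and only if $m_2$ is
finite and $m_0m_2/m_1^2\to1$ as $x\uparrow y_0$. In that case every $m_j$ is
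finite and $m_j/m_{j-1}\sim m_1/m_0$.}
\medskip

When $m_q$ is finite we put, for $x<y_0$,
\begin{equation}\label{defs}
s=\Bigl(\frac{m_q}{m_p}\Bigr)^{1/\nu},\qquad
\Theta=\frac{m_p}{s^p}=\frac{m_q}{s^q},\qquad
v_j=\frac{s\,m_{j-1}}{m_j}\quad(1\le j\le q).
\end{equation}
The population counterpart of $R_n$ is
\[
\varrho=\frac{(m_q/m_0)^{1/q}}{(m_p/m_0)^{1/p}}
=\Bigl(\frac{m_0}{\Theta}\Bigr)^{\nu/(pq)}.
\]
By (H), if $G\in D(\Lambda)$ then $\varrho\to1$ and $v\to\one=(1,\dots,1)$.

\subsection{THE LIMITING SYSTEM}

Let $H$ be the set of $w\in(0,\infty)^q$ such that
\[
w_1\cdots w_p=w_{p+1}\cdots w_q=1,
\]
and let $K$ be the subset of $H$ on which $w_1\ge w_2/2\ge\dots\ge w_q/q$.
Consider the system
\begin{equation}\label{sys}
\dot w_j=w_j(w_j-w_{j-1}+\beta)\quad(1\le j\le q),\qquad
\beta=\frac{w_p-w_q}{\nu},\qquad w_0=w_p+p\beta .
\end{equation}
When $\varrho\equiv1$, this is the equation satisfied by $v$ in the time
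$t=\int dx/s$.

\begin{definition}
An \emph{orbit} is a solution of \eqref{sys} which is defined on all of
$\mathbb R$ and takes its values in $K$. The couple $(p,q)$ is \emph{rigid} if
the constant $\one$ is the only orbit.
\end{definition}

\begin{theorem}\label{thm1}
The following are equivalent.
\begin{enumerate}
\item[(i)] The couple $(p,q)$ is characterizing.
\item[(ii)] The exponential laws are the only laws with $G(0)=0$ and $m_q$
finite for which $\varrho(x)=1$ on $[0,y_0)$.
\item[(iii)] The couple $(p,q)$ is rigid.
\end{enumerate}
\end{theorem}

For $(1,2)$, statement (ii) is the known characterization of the exponential
law by its residual coefficient of variation; see \cite{gk}.

\subsection{CHARACTERIZATION THEOREMS FOR $(T_n(p),T_n(q))$}

\begin{theorem}\label{thm2}
The couple $(p,q)$ is characterizing in each of the following cases:
\begin{enumerate}
\item[(a)] $p$ divides $q$;
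\item[(b)] $q\ge10^4p^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm3}
The couple $(p,q)$ is not characterizing if
\begin{equation}\label{dioph}
d(p,q)\ge10^4\,q^2/p^3 .
\end{equation}
There is then a d.f. $F\notin\Gamma$, with $G\notin D(\Lambda)$, for which
$R_n\to1$ in probability along every intermediate sequence.
\end{theorem}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] If $q\le p^{3/2}/100$, then $(p,q)$ is characterizing if and only
if $p$ divides $q$.
\item[(b)] For each $p$, only finitely many $q$ fail to give a characterizing
couple. For $p\ge400$, the largest of them lies between $p^2/200-p$ and
$10^4p^2$.
\item[(c)] For large $N$, the number of characterizing couples with
$p<q\le N$ lies between two positive constant multiples of $N^{3/2}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The stability of $\one$ is governed by the trinomial
\begin{equation}\label{tri}
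P(z)=\nu z^q-qz^\nu+p ,
\end{equation}
and a root with $\operatorname{Re}z>1$ destroys rigidity. When $p$ divides
$q$, every $p$-th root of unity is a double root of $P$. When $q$ moves off the
multiples of $p$, the double root at $e^{2\pi i/p}$ splits. One of the two new
roots moves outwards by an amount which grows like the square root of
$d(p,q)$. Condition \eqref{dioph} makes it cross the line
$\operatorname{Re}z=1$. Theorem \ref{thm2} needs more than the location of the
roots, since orbits far from $\one$ must also be excluded. The constants
$10^4$ have not been optimized.
\end{remark}

\section{TECHNICAL LEMMAS CONCERNING THE LIMITING SYSTEM}

\subsection{ORBITS AND TAILS}

\begin{lemma}\label{lemK}
The set $K$ is compact. On $K$ we have $w_0\ge0$, $w_p\le e$ and $w_q\le e$. A
solution of \eqref{sys} which is in $K$ at some time exists and stays in $K$ at
all earlier times.
\end{lemma}

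\begin{proof}
The numbers $c_j=\log(w_j/j)$ are nonincreasing, and their sums over $j\le p$
and over $j>p$ are prescribed. Those of the first group are at least the mean
of the second group, and those of the second are at most the mean of the
first. Hence all are bounded. This argument also works if $w_1\cdots w_p$ is
only known to lie in $[1/2,2]$.

Next, $w_0=(qw_p-pw_q)/\nu\ge0$. For $j\in\{p,q\}$ we have
$1=w_1\cdots w_j\ge w_j^j\,j!/j^j$, so $w_j\le e$.

In the coordinates $\log w_j$, the set $K$ is a convex polytope in the linear
space $H$. The vector field is tangent to $H$, because
$w_p-w_0+p\beta=0=w_q-w_p+\nu\beta$. On the face $w_j/j=w_{j+1}/(j+1)=a$ we
have $w_{j-1}\ge(j-1)a$, also for $j=1$. Thus
\[
\frac{d}{dt}\log\frac{w_{j+1}}{w_j}=w_{j+1}-2w_j+w_{j-1}\ge0
\]
there. So the reversed field points out of no face. By Nagumo's theorem
\cite{nagumo}, a closed convex set with this property is invariant under the
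reversed flow.
\end{proof}

To an orbit we attach the scale $s(t)=\exp\int_0^t\beta$.

\begin{lemma}\label{lemV}
For every orbit, $s(t)$ has a limit in $(0,\infty]$ as $t\to+\infty$, and there
is $c>0$ such that $s(t')\ge c\,s(t)$ whenever $t'\ge t$. If $s$ is constant,
then $w\equiv\one$.
\end{lemma}

\begin{proof}
For $1\le j\le q+1$ put $\alpha_j=\min\{(j-1)/p,\ (q+1-j)/\nu\}$, and for
$2\le j\le q$ put $y_j=w_{j-1}/w_j$. Summation by parts gives
\[
\sum_{j=2}^q\alpha_j\log y_j
=\frac1p\sum_{j\le p}\log w_j-\frac1\nu\sum_{j>p}\log w_j=0 .
\]
By \eqref{sys}, the derivative of $s/w_j$ is $s(y_j-1)$. Therefore
$V=s\sum_{j=2}^q\alpha_j/w_j$ satisfies
\[
\dot V=s\,\mathcal D(w),\qquad
\mathcal D(w)=\sum_{j=2}^q\alpha_j(y_j-1-\log y_j)\ge0 .
\]
On $K$, the function $\mathcal D$ vanishes only at $\one$, and $V/s$ lies
between two positive constants. As $V$ is nondecreasing, $s(t')\ge c\,s(t)$
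follows.

If $V\to\infty$, then $s\to\infty$. Otherwise
$\int_0^\infty\mathcal D(w)\,dt<\infty$. Since $w$ is Lipschitz, this gives
$w\to\one$, and then $s$ converges together with $V$.

If $s$ is constant, the same argument gives $w\to\one$ at both ends of
$\mathbb R$. So $V$ has the same limit at both ends, and
$\mathcal D(w)\equiv0$.
\end{proof}

\begin{lemma}\label{lemtail}
Given an orbit, put
\[
x(t)=\int_0^ts,\qquad m_0=\exp\Bigl(-\int_0^tw_0\Bigr),\qquad
m_j=\frac{m_0s^j}{w_1\cdots w_j}\quad(1\le j\le q).
\]
Then $x(t)\to\infty$ as $t\to+\infty$. As functions of $x$, these quantities
satisfy $ds/dx=\beta$, $m_p=s^pm_0$, $m_q=s^qm_0$, and
\begin{equation}\label{cauchy}
m_{j+i}(x)=\int_x^\infty\frac{(y-x)^{i-1}}{(i-1)!}\,m_j(y)\,dy
\qquad(j\ge0,\ i\ge1,\ i+j\le q).
\end{equation}
On $[0,\infty)$, $m_0$ is the tail of a d.f. $G$ with $G(0)=0$,
$\varrho\equiv1$ and $v=w$.
\end{lemma}

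\begin{proof}
From \eqref{sys} we get $d\log m_j/dt=-w_j$. For $j\ge1$ this means that
$dm_j/dx=-m_{j-1}$, and it shows that $m_j\to0$ as $t\to+\infty$. By Lemma
\ref{lemV}, $s$ is bounded below for $t\ge0$. So $x\to\infty$ and
$m_0=m_p/s^p\to0$. Finally $m_0$ is nonincreasing, since $w_0\ge0$. The
assertions follow.
\end{proof}

\subsection{ESTIMATION OF $w_p$}

For an orbit, put $\eps_\pm=\sup_t\max(\pm\beta,0)$ and
$\eps=\max(\eps_+,\eps_-)$. Lemma \ref{lemK} gives $\eps\le3/\nu$.

\begin{lemma}\label{lemcoup}
Every orbit satisfies
\begin{equation}\label{avg}
\inf w_{j-1}-\eps_+\le w_j(t)\le\sup w_{j-1}+\eps_-\qquad(1\le j\le q).
\end{equation}
If moreover $p\ge2$ and $0<p\eps\le1/2$, then $|w_p(t)-1|\le128\,p^2\eps$ for
all $t$.
\end{lemma}

\begin{proof}
If one of the inequalities \eqref{avg} failed at some time, \eqref{sys} would
drive $\log w_j$ monotonically to $-\infty$ or $+\infty$. This is impossible
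in $K$.

Now assume the additional hypotheses. By \eqref{avg}, $w_j\le e+2p\eps<4$ for
$j\le p$. Let
\[
\Omega=\sup_t\max_{1\le i,j\le p}|w_i(t)-w_j(t)| .
\]
Since $w_1\cdots w_p=1$, we have $|w_j-1|\le\Omega$ for $1\le j\le p$. We bound
$\Omega$ by a coupling.

Extend $w_1,\dots,w_p$ to a $p$-periodic sequence $(\bar w_j)_{j\in\mathbb Z}$.
Then \eqref{sys} gives
\[
\frac{d\bar w_j}{dt}+\bar w_j(\bar w_{j-1}-\bar w_j)
=\beta\,\bar w_j\bigl(1-p\,1_{\{j\equiv1\bmod p\}}\bigr).
\]
Let $J(t)$, $t\ge0$, be a Markov process on $\mathbb Z$ which jumps from $j$ to
$j-1$ at rate $\bar w_j(t)$. Let $\tau$ be a bounded stopping time. Write $N$
for the number of jumps up to $\tau$, and $N'$ for the number of those which
leave a site $j\equiv1$. Then $pN'\le N+p$ and $\E N\le4\E\tau$. Dynkin's
formula gives
\[
\bigl|\E\,\bar w_{J(\tau)}(\tau)-\bar w_{J(0)}(0)\bigr|
\le\eps\,\E(N+pN')\le\eps(8\E\tau+p).
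\]

Run two independent processes $J_1,J_2$, started so that $I=J_1-J_2$ lies in
$\{1,\dots,p-1\}$. Let $\sigma$ be the first time at which $I\in\{0,p\}$, and
put $\Delta=\bar w_{J_1}-\bar w_{J_2}$. Then $\Delta(\sigma)=0$, and
\begin{equation}\label{mart}
|\E\Delta(t\wedge\sigma)-\Delta(0)|
\le\eps\bigl(16\,\E(t\wedge\sigma)+2p\bigr).
\end{equation}
The drift of $I$ is $-\Delta$, and $I$ stays in $[0,p]$ until $\sigma$. Hence
$|\int_0^T\E\Delta(t\wedge\sigma)\,dt|\le p$ for every $T$. Together with
\eqref{mart}, this gives
\[
T|\Delta(0)|\le p+\eps(8T^2+2pT).
\]
Take $T=\sqrt{p/(8\eps)}$. The starting sites and the origin of time are
arbitrary, so
\[
\Omega\le\sqrt{32p\eps}+2p\eps\le8\sqrt{p\eps}.
\]

If $\Omega>1/(2p)$, it follows that $\Omega\le2p\Omega^2\le128p^2\eps$. If
$\Omega\le1/(2p)$, the drift of $I(p-I)$ before $\sigma$ is
\[
-\Delta(p-2I)-\bar w_{J_1}-\bar w_{J_2}\le p\Omega-2(1-\Omega)\le-1 .
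\]
Thus $\E\sigma\le p^2/4$. Letting $t\to\infty$ in \eqref{mart}, we get
$\Omega\le(4p^2+2p)\eps\le128p^2\eps$.
\end{proof}

\subsection{LOCATION OF A ROOT OF $P$}

\begin{lemma}\label{lemroot}
Under \eqref{dioph}, the trinomial \eqref{tri} has a root with
$\operatorname{Re}z>1$.
\end{lemma}

\begin{proof}
Put $\mu=\nu/p$ and $\lambda=1+\mu=q/p$. The distance from $\mu$ to
$\mathbb Z$ is $\delta=d(p,q)/p\le1/2$. For $\zeta=a+ib$ with $a\ge0$, let
\[
\chi=\bigl(1-e^{-\mu(\zeta+2\pi i)}\bigr)/\mu .
\]
Then $\operatorname{Re}\chi\ge0$ and $|\chi|\le2/\mu$. So
$\zeta\mapsto\log(1+\chi)$ maps the rectangle $0\le a\le\log(1+2/\mu)$,
$|b|\le\pi/2$ into itself. Let $\zeta$ be a fixed point, given by Brouwer's
theorem, and put $z=e^{(\zeta+2\pi i)/p}$. Then $z^p=1+(1-z^{-\nu})/\mu$, that
is, $P(z)=0$.

We first bound $\chi$ from above. We have $|1+\chi|^2=e^{2a}$ and
$|1-\mu\chi|^2=e^{-2\mu a}$. Eliminating $\operatorname{Re}\chi$ gives
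\[
\mu\lambda|\chi|^2=\mu(e^{2a}-1-2a)+(e^{-2\mu a}-1+2\mu a)
\le2\mu\lambda a^2e^{2a}.
\]
Hence $|\chi|\le\sqrt2\,ae^a$.

For a lower bound, suppose that $\lambda|\chi|\le1/2$. The number
$\log(1-\mu\chi)+\mu\log(1+\chi)$ has exponential $e^{-2\pi i\mu}$, so its
modulus is at least $2\pi\delta$. Since $|\log(1+u)-u|\le|u|^2$ for
$|u|\le1/2$, its modulus is at most $(\mu^2+\mu)|\chi|^2\le\lambda^2|\chi|^2$.
In all cases, therefore,
$\lambda|\chi|\ge\min(1/2,\sqrt{2\pi\delta})\ge\sqrt{\delta/2}$. It follows
that
\[
ae^a\ge\frac{\sqrt\delta}{2\lambda}
=\frac1{2p}\Bigl(\frac{d(p,q)\,p^3}{q^2}\Bigr)^{1/2}\ge\frac{50}p .
\]

Condition \eqref{dioph} gives $p/2>10^4/p$, so $p\ge142$. As
$35e^{35/142}<50$, we must have $a>35/p$. The argument $\vartheta$ of $z$ lies
in $(0,5\pi/(2p)]$, so $-\log\cos\vartheta\le0.55\,\vartheta^2<35/p^2$. Thus
$\operatorname{Re}z=e^{a/p}\cos\vartheta>1$.
\end{proof}

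\section{PROOFS OF THE THEOREMS}

We begin with some facts on an arbitrary $G$ for which $m_q$ is finite. The
moments $j!\,m_j(x)$ are log-convex in $j$, so $v_j/j$ is nonincreasing in $j$.
Also $v_1\cdots v_p=m_0/\Theta$ and $v_{p+1}\cdots v_q=1$. Almost everywhere,
\begin{equation}\label{der}
s\,(\log m_j)'=-v_j,\qquad s'=\frac{v_p-v_q}\nu,\qquad
s\,(\log\Theta)'=-\frac{qv_p-pv_q}\nu\le0 .
\end{equation}
In particular $\Theta$ is continuous and nonincreasing. If $\varrho\to1$, the
proof of Lemma \ref{lemK} shows that each $v_j$ lies between two positive
constants near $y_0$.

\begin{lemma}\label{lemstat}
$R_n\to1$ in probability for every intermediate sequence if and only if $m_q$
is finite and $\varrho(x)\to1$ as $x\uparrow y_0$.
\end{lemma}

\begin{proof}
If $G$ has an atom at $y_0$, both statements are false. Indeed, $R_n=0$ with
probability tending to one, and $\varrho\to p!^{1/p}/q!^{1/q}<1$. We exclude
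this case. Let $Q(u)=\inf\{x:m_0(x)\le u\}$, and write
$Y_{n-i+1,n}=Q(U_{i,n})$ with uniform order statistics $U_{i,n}$.

Suppose that $\varrho\to1$. Given $U_{k+1,n}=u$, the $k$ excesses over
$Y_{n-k,n}$ are, up to their order, independent copies of $Z_u=Q(uU)-Q(u)$,
where $U$ is uniform. Put $x=Q(u)$ and $s=s(x)$. As $u\to0$ we have
$u\sim\Theta(x)$, because $m_0(x)\le u\le m_0(x-)$ and $\Theta$ is continuous.
Since $\E Z_u^j=j!\,m_j(x)/u$, we get $\E(Z_u/s)^j\to j!$ for $j=p,q$.

Near $y_0$ we have $v_q\ge c$ and $|s'|\le C$, with positive constants $c,C$.
By \eqref{der}, for small $u$ and every $L>0$,
\[
\E(Z_u/s-L)_+^q=\frac{q!\,m_q(x+Ls)}{us^q}
\le2\,q!\,\frac{m_q(x+Ls)}{m_q(x)}\le2\,q!\,(1+CL)^{-c/C}.
\]
So $(Z_u/s)^q$ is uniformly integrable for small $u$. The weak law of large
numbers therefore holds uniformly in such $u$. The largest of the $k$ terms is
$o_P(k)$, so the truncation at $Y_{n-l,n}$ in \eqref{T} has no effect. As
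$U_{k+1,n}\to0$ in probability, we obtain $T_n(j)/s(Y_{n-k,n})^j\to1$ for
$j=p,q$. Hence $R_n\to1$.

For the converse, first take $k=\lfloor nu\rfloor$, where $u\in(0,1)$ is a
fixed continuity point of $Q$. If $m_q$ is finite, the law of large numbers
gives $T_n(j)\to m_j(Q(u))/u$ for $j=p,q$, and so
\[
R_n^{pq}\to\bigl(u/\Theta(Q(u))\bigr)^\nu .
\]
If $m_q$ is infinite, then $T_n(q)\to\infty$, as one sees by truncating the
$Y_i$ at a fixed high level. For $0<\delta<1$, apply H\"older's inequality to
the $\lfloor\delta k\rfloor$ largest terms of $T_n(p)$. The other terms are
uniformly bounded in probability, so
\[
p!\,T_n(p)\le O_P(1)+\delta^{\nu/q}\bigl(q!\,T_n(q)\bigr)^{p/q}.
\]
Hence $R_n\to\infty$ in this case.

Suppose that these limits of $R_n$ stay away from $1$ along some sequence
$u_i\downarrow0$. Put $k=\lfloor nu_i\rfloor$ for $n_i\le n<n_{i+1}$. If $n_i$
grows fast enough, this sequence is intermediate and $R_n$ does not tend to
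$1$. So the hypothesis implies that $m_q$ is finite and that
$\Theta(Q(u))\sim u$ as $u\to0$ through continuity points. Finally, if
$u<m_0(x)<u'$, then $Q(u')\le x\le Q(u)$, and so
$\Theta(Q(u))\le\Theta(x)\le\Theta(Q(u'))$. Letting $u$ and $u'$ approach
$m_0(x)$ gives $\Theta\sim m_0$, that is, $\varrho\to1$.
\end{proof}

By this lemma and (H), the couple $(p,q)$ is characterizing exactly when
$\varrho\to1$ implies $G\in D(\Lambda)$.

\subsection{PROOF OF THEOREM \ref{thm1}}

\emph{(iii) implies (i).} Suppose that $\varrho\to1$, and use the time
$t=\int dx/s$. It tends to infinity as $x\uparrow y_0$, because $v_q$ is
bounded and $m_q\to0$. Put $w_1=s\Theta/m_1$ and $w_j=v_j$ for $j\ge2$. Then
$w\in H$ and $w-v\to0$, so the distance from $w$ to $K$ tends to zero. By
\eqref{der}, $w$ is Lipschitz for large $t$ and satisfies \eqref{sys} up to an
error $o(1)$.

By the Arzel\`a--Ascoli theorem, any sequence of translates $w(t_i+\cdot)$ with
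$t_i\to\infty$ has a subsequence converging locally uniformly to an orbit. By
rigidity, $w\to\one$. Hence $m_0m_2/m_1^2=v_1/v_2\to1$, and $G\in D(\Lambda)$
by (H).

\smallskip
\emph{(ii) is equivalent to (iii).} If $\varrho=1$ on $[0,y_0)$, then $v$ is an
exact solution of \eqref{sys} in $K$ for all $t\ge0$. By Lemma \ref{lemK} it
extends to an orbit. If the couple is rigid, then $v\equiv\one$, $s$ is
constant, and $m_0(x)=e^{-x/s}$. Conversely, a nonconstant orbit never takes
the value $\one$, so Lemma \ref{lemtail} turns it into a nonexponential law
with $\varrho\equiv1$.

\smallskip
\emph{(i) implies (iii).} Suppose that the couple is not rigid. If some orbit
does not tend to $\one$ as $t\to+\infty$, Lemma \ref{lemtail} gives a law with
$\varrho\equiv1$ for which $v$ does not tend to $\one$. This law is not in
$D(\Lambda)$, and (i) fails.

Assume then that every orbit tends to $\one$ as $t\to+\infty$, and let $w$ be a
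nonconstant orbit. A limit of translates $w(t_i+\cdot)$ with $t_i\to-\infty$ is
an orbit, so it comes arbitrarily close to $\one$. We can therefore choose
$a_i\to-\infty$ and $b_i\to+\infty$ with $w(a_i)\to\one$ and $w(b_i)\to\one$.
We shall join the pieces $w|_{[a_i,b_i]}$ end to end.

With the functions of Lemma \ref{lemtail}, put
\[
M_t(y)=m_q\bigl(x(t)+s(t)y\bigr)\big/m_q\bigl(x(t)\bigr).
\]
Like $e^{-y}$, each $M_t$ solves the differential equation
\[
(-1)^qM^{(q)}=\bigl((-1)^\nu M^{(\nu)}\bigr)^{q/\nu}M^{-p/\nu}.
\]
Its initial data are $(-1)^jM_t^{(j)}(0)=w_{q-j+1}(t)\cdots w_q(t)$ for
$0\le j<q$. So $M_{a_i}$ and $M_{b_i}$ tend to $e^{-y}$ in $C^{q+1}[0,1]$.

Call a \emph{copy} any function $A\,m_q(Bx+C)$ with $A,B>0$. Fix a smooth
function $\kappa$ on $[0,1]$, equal to $1$ near $0$ and to $0$ near $1$. We
build a smooth function $M$ on an interval $[0,\omega)$ as follows. Start with
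$m_q$ at $x=0$, regarded as the copy of index $i_0$, where $i_0$ is large.
Follow the copy of index $i$ up to the point corresponding to the time $b_i$.
There, choose the affine coordinate $y$ and the unit of height in which this
copy is $M_{b_i}(y)$. Continue by
\[
\kappa M_{b_i}+(1-\kappa)M_{a_{i+1}}\qquad(0\le y\le1),
\]
and then by $M_{a_{i+1}}$, which is the copy of index $i+1$. By Lemma
\ref{lemV}, this junction ends by the time $a_{i+1}+1/c<0$ of the new copy.

In their own coordinates the junctions tend to $e^{-y}$ in $C^{q+1}[0,1]$. If
$i_0$ is large enough, the functions $(-1)^jM^{(j)}$, $0\le j\le q$, are
therefore positive and nonincreasing, and every junction divides each of them
by at least $2$. So they all tend to zero at $\omega$. Up to a constant factor
they are the iterated tails $m_{q-j}$ of a d.f. with $G(0)=0$.

For this d.f., $\varrho=1$ outside the junctions and $\varrho\to1$ on them. But
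$v$ takes the value $w(0)\ne\one$ in every copy. Hence $G\notin D(\Lambda)$,
and (i) fails.\qed

\subsection{PROOF OF THEOREM \ref{thm2}}

Let $w$ be an orbit, with the functions of Lemma \ref{lemtail}. By Theorem
\ref{thm1} and Lemma \ref{lemV}, it suffices to show that $s$ is constant.

\smallskip
\emph{Case (a).} Put $S_j=m_j/m_{j+p}$ for $0\le j\le\nu$. By Lemma \ref{lemV},
$S_0=s^{-p}$ has a finite limit as $x\to\infty$. By \eqref{cauchy}, for
$j\ge1$,
\begin{equation}\label{mean}
S_j(x)=\frac{\int_x^\infty(y-x)^{j-1}m_p(y)S_0(y)\,dy}
{\int_x^\infty(y-x)^{j-1}m_p(y)\,dy}.
\end{equation}
Since $p$ divides $q$, the following product telescopes:
\begin{equation}\label{tele}
S_pS_{2p}\cdots S_\nu=m_p/m_q=S_0^{\nu/p}.
\end{equation}
Suppose that $S_0(x_1)$ exceeds the limit of $S_0$ for some $x_1$. Then $S_0$
attains its maximum over $[x_1,\infty)$ at a point $x$, and is strictly smaller
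far to the right. By \eqref{mean}, each of the $\nu/p$ factors on the left of
\eqref{tele} is less than $S_0(x)$ at this point, which is a contradiction. A
value below the limit is excluded in the same way, with a minimum. So $s$ is
constant.

\smallskip
\emph{Case (b).} By case (a) we may assume $p\ge2$. Suppose that $\eps>0$, and
put $\eta=128p^2\eps$. Since $\nu\ge9999p^2$ and $\eps\le3/\nu$, we have
$\eta<1/20$. Lemma \ref{lemcoup} gives $|w_p-1|\le\eta$.

Fix $x$. For $1\le i\le\nu$, let $W_i$ be a random variable with density
proportional to $(y-x)^{i-1}m_{p-1}(y)$ on $(x,\infty)$. By \eqref{cauchy},
\[
\E\,\frac{m_p(W_i)}{m_{p-1}(W_i)}=\frac{s(x)}{w_{p+i}(x)},\qquad
\E(W_i-x)=\frac{i\,s(x)}{w_{p+i}(x)}.
\]
Since $s=w_pm_p/m_{p-1}$, it follows that
\begin{equation}\label{B}
B_i:=\frac{\E\bigl[s(W_i)+\eps_-(W_i-x)\bigr]}{s(x)}
=\frac{1+\theta_i\eta+i\eps_-}{w_{p+i}(x)},\qquad|\theta_i|\le1 .
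\end{equation}
The function $y\mapsto s(y)+\eps_-(y-x)$ is nondecreasing. The $W_i$ increase
stochastically with $i$, because the ratios of successive densities are
increasing. Using also $w_{p+1}\cdots w_q=1$, we get
\begin{equation}\label{Bprod}
1\le B_1\le\dots\le B_\nu,\qquad
\prod_{i=1}^\nu B_i=\prod_{i=1}^\nu(1+\theta_i\eta+i\eps_-).
\end{equation}

We first bound $\eps_-$. If it is positive, let $x$ run through points at which
$\beta\to-\eps_-$. At these points
$w_q=w_p-\nu\beta\ge1-\eta+\nu\eps_--o(1)$, so \eqref{B} gives
$\limsup B_\nu\le(1+\eta)/(1-\eta)$. Since
$1-\eta+i\eps_-\ge(1-\eta)(1+i\eps_-)$, we deduce from \eqref{Bprod} that
\[
\frac1\nu\sum_{i=1}^\nu\log(1+i\eps_-)\le\log\frac{1+\eta}{(1-\eta)^2}
\le3.2\,\eta .
\]
As $\log(1+u)\ge0.46\,u$ on $[0,3]$, the left side is at least
$0.23\,\nu\eps_-$. Hence $\nu\eps_-\le15\eta$.

We next bound $\eps_+$. At every $x$, \eqref{Bprod} now gives
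$\prod B_i\le e^{16\eta\nu}$. For $h=\lceil\nu/2\rceil$, at least $\nu/2$ of
the factors are at least $B_h$, so $B_h\le e^{32\eta}$. By \eqref{B},
\[
w_{p+h}\ge(1-\eta)e^{-32\eta}\ge1-33\eta
\]
everywhere. Applying \eqref{avg} $\nu-h$ times, we get
$w_q\ge1-33\eta-\nu\eps_+/2$. Therefore
\[
\nu\beta=w_p-w_q\le34\eta+\nu\eps_+/2 ,
\]
and taking the supremum gives $\nu\eps_+\le68\eta$.

Altogether $\nu\eps\le68\eta=8704\,p^2\eps$, which contradicts
$\nu\ge9999p^2$. So $\eps=0$, and $s$ is constant.\qed

\subsection{PROOFS OF THEOREM \ref{thm3} AND COROLLARY \ref{cor}}

In the coordinates $\xi_j=\log w_j$, the linearization of \eqref{sys} at
$\one$ is
\[
\dot\xi_j=\xi_j-\xi_{j-1}+b,\qquad b=(\xi_p-\xi_q)/\nu,\qquad
\xi_0=\xi_p+pb .
\]
Let $z$ be the root given by Lemma \ref{lemroot}. The equation $P(z)=0$ says
that
\[
\frac{1-z^{-p}}p=\frac{z^{-p}-z^{-q}}\nu .
\]
Call this number $c$, and put $\xi_j=z^{-j}-c/(z-1)$ for $1\le j\le q$. This
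vector is nonzero, and its sums over $j\le p$ and over $j>p$ vanish. For it
$b=c$ and $\xi_0=1-c/(z-1)$, so $\xi_j-\xi_{j-1}+b=(1-z)\xi_j$. Thus $1-z$ is
an eigenvalue of the linearization on $H$, and its real part is negative.

At an equilibrium of a smooth field with such an eigenvalue, the stable
manifold theorem \cite[Chapter IX]{hartman} provides a nonconstant solution
which tends to the equilibrium as $t\to+\infty$. Since $\one$ is interior to
$K$ relative to $H$, this solution lies in $K$ for large $t$. By Lemma
\ref{lemK} it is an orbit. So the couple is not rigid, and Theorem \ref{thm1}
gives $G\notin D(\Lambda)$ with $\varrho\to1$.

The corresponding $F$ is not in $D(\Lambda)\cup D(\varphi)$, since that would
imply $G\in D(\Lambda)$. Nor is it in $D(\psi)$. In that case $G\in D(\psi)$
with some index $\gamma>0$, and Karamata's theorem gives
\[
m_j/m_0\sim(y_0-x)^j\big/\bigl((\gamma+1)\cdots(\gamma+j)\bigr),
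\]
so $\varrho$ would have a limit less than $1$. This proves Theorem \ref{thm3}.

We turn to the corollary. In (a) we have $10^4q^2/p^3\le1$, so \eqref{dioph}
holds whenever $p$ does not divide $q$.

In (b), finiteness and the upper bound come from Theorem \ref{thm2}(b). For
$p\ge400$, the interval $(p^2/200-p,\ p^2/200]$ contains an integer $q>p$ with
$d(p,q)=\lfloor p/2\rfloor$. For this $q$ we have
$10^4q^2/p^3\le p/4\le d(p,q)$.

In (c), all couples with $p\le\sqrt N/200$ and $N/4\le q\le N$ are
characterizing by Theorem \ref{thm2}(b). This gives the lower bound. There are
at most $N^{3/2}$ couples with $p\le\sqrt N$. For $p>\sqrt N$, a characterizing
couple satisfies $d(p,q)<10^4N^2/p^3$, so the number of such couples is at most
\[
\sum_{\sqrt N<p\le N}\frac{2N}p\Bigl(1+\frac{2\cdot10^4N^2}{p^3}\Bigr)
=O(N^{3/2}).
\]
This completes the proof.\qed

\medskip

Theorems \ref{thm2} and \ref{thm3} leave undecided the couples with
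$q<10^4p^2$ and $0<d(p,q)<10^4q^2/p^3$. We expect the true boundary to lie at
$d(p,q)\asymp q^2/p^3$, but we have not proved rigidity up to that boundary.
Also, Theorem \ref{thm3} concerns the ratio $R_n$ alone. It does not decide
whether $R_n\to1$, together with $T_n(p)\to0$, forces $F\in D(\Lambda)$ for the
couples which are not rigid.

\end{document}
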